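# How Many Feedback Nodes Does Gaussian Message Passing Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback message passing (FMP) computes the variances of a Gaussian graphical model exactly when its feedback nodes meet every cycle. Approximate FMP uses fewer nodes, but its error bound requires walk-summability and deteriorates as the model approaches singularity. We ask how many feedback nodes are needed for accuracy on *every* model on a given graph. For walk-summable models the threshold is exactly $\nu$, the maximum number of vertex-disjoint cycles. With $\nu$ nodes all variances can be obtained within a constant factor, and with $q\nu$ nodes within a factor $1+O(1/q)$, whereas $\nu-1$ nodes guarantee no finite factor. For arbitrary positive definite models, a local version of FMP attains relative error $\epsilon$ with $O(\tau^*\log(1/\epsilon))$ nodes, where $\tau^*$ is the fractional feedback vertex set number. This order is attained. On a graph of girth $g$, choosing each node with probability $p$ gives expected average relative error at most $2e^{-pg/192}$, whatever the model. The method also proves Deaett's conjecture on minimum semidefinite rank for even girth.

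## I. Introduction

A Gaussian graphical model is specified by a sparse information matrix $J$. Its means solve a single linear system, for which many convergent iterative methods exist. Its variances form the diagonal of $J^{-1}$ and are harder to obtain.

Belief propagation (BP) gives exact variances on trees. On graphs with cycles, loopy belief propagation (LBP) may diverge, and it generally gives wrong variances when it converges [2], [3]. Liu, Chandrasekaran, Anandkumar and Willsky [1] addressed this with feedback message passing. FMP sets aside some feedback nodes, runs BP or LBP on the other nodes, and then adds an exact correction. It is exact if the feedback nodes form a feedback vertex set (FVS). For a smaller set, called a pseudo-FVS, they bound the average absolute error in a walk-summable model by $\rho^g/(1-\rho)$. Here $g$ is the girth of the remaining graph and $\rho$ is the spectral radius of its absolute edge weights.

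This bound says nothing when $\rho$ is close to one or exceeds it, which is where LBP most needs help. Several questions follow. How many feedback nodes guarantee accurate variances regardless of the parameters? Can that number be much smaller than an FVS? Must the remaining graph be walk-summable?

We show that for walk-summable models the number required is governed by the cycle packing number $\nu$ (Theorem 1 and Proposition 2). A smallest FVS can have size of order $\nu\log\nu$, and never more [11]. Accepting a small relative error therefore removes precisely the logarithm in the Erdős–Pósa theorem. The proof uses the feedback gains of FMP to construct $\nu+1$ disjoint regions, one of which must be cycle-free.

For general models, walk-sums converge only locally. From local walks we build an approximate inverse of $J$ whose squared Hilbert–Schmidt error is controlled by a fractional FVS. This gives a guarantee at every node (Theorem 2), a guarantee for random feedback nodes (Theorem 3), and convergence of the variance messages on graphs of large girth (Theorem 4). None of the bounds involves the degrees, the condition number or a spectral radius.

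The earlier bounds for Gaussian LBP that we know of, for variances [1], [5] and for determinants [4], assume walk-summability and degenerate as $\rho\to1$. Convergence and fixed points of the variance messages are studied in [6], [7]. The selection problem in [8] minimizes the conditional variances themselves, not the error in computing them. Conditioning on random nodes is a familiar way to justify BP in discrete models [9], [10], through entropy bounds for finite alphabets. We borrow the nodal-domain argument [12], the paving of nonnegative matrices [13], the exchange principle behind maximal-volume submatrices [14], and the loop expansions of [4], [18]. Our trace bound extends one of Rosenfeld [15].

Section II gives background. Section III treats walk-summable models, and Section IV treats general models. Section V gives examples and the application to semidefinite rank. Section VI lists open questions.

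## II. Background

### A. Gaussian Graphical Models and FMP

Let $G$ be a graph with node set $V$, where $|V|=n$. A *model* on $G$ is a positive definite matrix $J=I-R$, where $R$ has zero diagonal and its nonzero entries are the edges of $G$. It is *attractive* if $R\ge0$ entrywise. It is *walk-summable* (WS) if $\rho(\bar R)<1$, where $\bar R_{ij}=|R_{ij}|$. Attractive models and models on forests are WS [3].

We identify node sets with their induced subgraphs and write $T+j$ and $T-i$ for adding and deleting a node. Logarithms are natural. For $i\in U\subseteq V$, let $P_i^U=(J_U^{-1})_{ii}$, and let $P_i=P_i^V$ be the true variance. Then

$$1/P_i^U=\min\{v'Jv:\ v_i=1,\ v=0\text{ outside }U\},\tag{1}$$

so $P_i^U$ is nondecreasing in $U$.

Let $F$ be a pseudo-FVS and $T=V\setminus F$. By [1, Theorem 2], approximate FMP returns exact means, exact variances on $F$, and

$$\hat P_i=\hat P_i^T+(P_i-P_i^T),\qquad i\in T,\tag{2}$$

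where $\hat P_i^T$ is the LBP variance on $T$. The correction in (2) is nonnegative. Hence bounds $c_1P_i^T\le\hat P_i^T\le c_2P_i^T$ with $c_1\le1\le c_2$ imply $c_1P_i\le \hat P_i\le c_2P_i$.

The means and the correction come from $|F|+2$ linear systems in $J_T$. In a WS model, LBP solves these systems. In other models we solve them by any convergent method, such as conjugate gradients, a substitution that [1] allows.

### B. Walk-sum Analysis

The *weight* $\phi(w)$ of a walk is the product of the entries of $R$ along it, and $l(w)$ is its length. The weight of a family of walks is the sum of their weights. An *excursion* from $i$ is a closed walk at $i$ of positive length with no interior visit to $i$. A closed walk at $i$ consists of some number $m(w)$ of excursions.

A closed walk is *backtracking* if it lifts to a closed walk in the universal covering tree. Such a walk uses each edge an even number of times, so its weight is nonnegative. Every closed walk in a forest is backtracking.

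We use four facts.

1) If $U$ is WS, then $P_i^U$ is the weight of the closed walks at $i$ in $U$. It equals $1/(1-\alpha)$, where $\alpha<1$ is the weight of the excursions [3].

2) If $T$ is WS, then LBP converges on $T$, and $\hat P_i^T$ is the weight of the backtracking walks at $i$ in $T$ [3].

3) For an absolutely summable class of nontrivial closed walks that is invariant under cyclic shifts,
$$\sum_{w\text{ visits }i}\frac{\phi(w)}{l(w)}=\sum_{w\text{ starts at }i}\frac{\phi(w)}{m(w)}.$$
This follows by restarting each walk at each of its visits to $i$. Also, summing $\phi(w)/m(w)$ over all nonempty concatenations from a family of excursions of weight $\alpha$ gives $-\log(1-\alpha)$.

4) (Kraft's inequality.) Call a family *prefix-free* if no member is a proper initial segment of another. In an induced tree, a prefix-free family of closed walks at $i$ has weight $\omega\le1$. Indeed, either it consists of the trivial walk alone, or all concatenations of its members are distinct, in which case $\sum_m\omega^m<\infty$ by Fact 1.

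### C. Feedback Vertex Sets and Disjoint Cycles

Let $\nu$ be the maximum number of vertex-disjoint cycles, and let $\tau$ be the minimum size of an FVS. A *fractional FVS* is a vector $x\ge0$ indexed by $V$ whose sum on every cycle is at least one. Write $|x|=\sum_vx_v$, and let $\tau^*$ be the minimum of $|x|$. Then

$$\nu\le\tau^*\le\tau=O(\nu\log(\nu+1)),\tag{3}$$

where the last bound is the Erdős–Pósa theorem [11]. If the girth is $g$, then $x\equiv1/g$ shows that $\tau^*\le n/g$.

## III. Feedback Nodes for Walk-summable Models

In this section we first show that any large set of feedback nodes contains one that is nearly dispensable. We then use an exchange argument to bound the error at all other nodes.

### A. A Dispensable Feedback Node

**Proposition 1.** *Consider an attractive model, an integer $q\ge1$, and a set $F$ of $q\nu+1$ nodes. Let $T=V\setminus F$. There are a node $j\in F$ and an induced forest $U$, with $j\in U\subseteq T+j$, such that*
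$$P_j^{T+j}\le(1+1/q)\,P_j^U.$$

*Proof.* For $j\in F$, let $\psi_j$ equal $1$ at $j$, $0$ on $F-j$, and $-J_T^{-1}J_{T,j}\ge0$ on $T$. On $T$ this is the feedback gain of $j$ with its sign reversed. The vector $J\psi_j$ vanishes on $T$. On $F$ it is column $j$ of
$$\hat J=J_F-J_{FT}J_T^{-1}J_{TF}.$$
This matrix has nonpositive off-diagonal entries, a nonnegative inverse, and diagonal entries $\hat J_{jj}=1/P_j^{T+j}$.

Put $u=\hat J^{-1}\mathbf 1>0$ and $c_{jk}=-u_ju_k\hat J_{jk}\ge0$ for $j\ne k$. Then $\sum_{k\ne j}c_{jk}\le u_j^2\hat J_{jj}$. Partition $F$ into $q$ classes so as to minimize the total of the $c_{jk}$ within classes. Moving one node cannot lower this total, so each $j$ in a class $C$ satisfies

$$\sum_{k\in C-j}c_{jk}\le u_j^2\hat J_{jj}/q.\tag{4}$$

Take a class $C$ with at least $\nu+1$ nodes. For $j\in C$ define
$$v_j=u_j\psi_j-\sum_{k\in C-j}u_k\psi_k,\qquad U_j=\{y:\ v_j(y)>0\}.$$
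Then $j\in U_j\subseteq T+j$. The sets $U_j$ are disjoint, because $v_j+v_k\le0$ for $j\ne k$. There are more than $\nu$ of them, so some $U_j$ is a forest.

For this $j$, write $v_j=v^+-v^-$ in positive and negative parts. Their supports are disjoint, so $(v^+)'Jv^-\le0$. Therefore
$$(v^+)'Jv^+\le(v^+)'Jv_j=u_j^2\hat J_{jj}+\sum_{k\in C-j}c_{jk}\le(1+1/q)\,u_j^2\hat J_{jj},$$
by (4). Substituting $v^+/u_j$ into (1) proves the claim. ∎

### B. Accuracy and Optimality

**Theorem 1.** *For every WS model and every integer $q\ge1$, there is a pseudo-FVS of size at most $q\nu$ with which approximate FMP converges and*
$$(1+1/q)^{-1}P_i\le\hat P_i\le(1+1/q)^2P_i\qquad\text{for all }i.$$
*If the model is attractive, then also $\hat P_i\le P_i$.*

*Proof.* Convergence and the last assertion follow from Facts 1 and 2. Let bars refer to the attractive model $I-\bar R$, which has the same LBP variances. Define
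$$D(T)=\sum_w\frac{|\phi(w)|}{l(w)},\qquad\Delta_i(T)=D(T)-D(T-i),$$
where the sum is over the closed walks in $T$ that are not backtracking. Let $\beta_i(T)$ be the sum of $\phi(w)/m(w)$ over the nontrivial backtracking walks at $i$ in $T$. By Facts 1 and 3,

$$\log\bar P_i^T=\beta_i(T)+\Delta_i(T),\qquad|\log P_i^T-\beta_i(T)|\le\Delta_i(T).\tag{5}$$

For every induced forest $U$ with $i\in U\subseteq T$, we also have

$$\log\bar P_i^U\le\beta_i(T)\le\log\hat P_i^T\le\log\bar P_i^T.\tag{6}$$

The outer inequalities are inclusions between families of walks. For the middle one, the lift of a backtracking walk returns to its starting point at most $m(w)$ times. Replacing $m(w)$ by that number turns $\beta_i(T)$ into $\log\hat P_i^T$, by Facts 2 and 3 in the covering tree. From (5) and (6),

$$-\Delta_i(T)\le\log(\hat P_i^T/P_i^T)\le2\Delta_i(T).\tag{7}$$

We may assume $q\nu<n$. Choose $T$ to minimize $D(T)$ subject to $|V\setminus T|=q\nu$. Fix $i\in T$ and put $T_0=T-i$. Proposition 1, applied to $I-\bar R$ and $V\setminus T_0$, supplies a node $j$ and a forest $U$. Minimality gives $D(T)\le D(T_0+j)$. Hence, by (5) and (6),
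$$\Delta_i(T)\le\Delta_j(T_0+j)\le\log\big(\bar P_j^{T_0+j}/\bar P_j^U\big)\le\log(1+1/q).$$
Now apply (7) and (2). ∎

In particular, $\nu$ feedback nodes give every variance of an attractive model within a factor of two. With one node fewer, no factor can be guaranteed.

**Proposition 2.** *For every graph and every $M$, there is an attractive model in which every pseudo-FVS of size less than $\nu$ leaves a node with $P_i>M\hat P_i$.*

*Proof.* Give weight $t/2$, with $0<t<1$, to the edges of $\nu$ disjoint cycles. For the moment give weight zero to all other edges. A set of fewer than $\nu$ nodes misses one of these cycles. At a node of that cycle, the constant eigenvector gives $P_i\ge1/(n(1-t))$. The estimate is the variance of the infinite chain, $\hat P_i=(1-t^2)^{-1/2}$. The ratio exceeds $M$ when $t$ is close to one.

Both quantities are continuous on the set of WS matrices, and there are finitely many sets $F$. So the conclusion persists when the other edges receive a small positive weight. ∎

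### C. Finding the Pseudo-FVS

The function $D(T)$ is the error of the BP estimate of the log-determinant of $I-\bar R_T$ [4]. It can be evaluated from one determinant and one run of LBP, which permits a local search.

Fix a tolerance $\gamma>0$ and start from any $q\nu$ feedback nodes. While some $i\in T$ has $\Delta_i(T)>\log(1+1/q)+\gamma$, make $i$ a feedback node, and then release the feedback node whose return raises $D$ least. By the proof above, each exchange lowers $D$ by more than $\gamma$. Since $0\le D\le-\log\det(I-\bar R)$, there are at most $\gamma^{-1}n\log\frac1{1-\rho(\bar R)}$ exchanges. This search avoids computing a cycle packing, but it costs more than inverting $J$ once.

## IV. Feedback Nodes for General Models

We now assume only that $J$ is positive definite.

### A. FMP with Local Variances

Fix a fractional FVS $x$. The *mass* of a walk is the sum of $x_v$ over its distinct nodes. Let $d(u,v)$ be the least mass of a walk from $u$ to $v$, and put
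$$B(v)=\{u:\ d(v,u)<1/2\}.$$
If nonempty, $B(v)$ is an induced tree. It is spanned by a shortest-path tree, and any further edge would close a cycle of mass less than one.

*Local FMP* replaces $\hat P_i^T$ in (2) by $\tilde P_i^T=P_i^{B(i)\cap T}$, which BP computes exactly. We denote its output by $\tilde P_i$. By (1), $\tilde P_i\le P_i$. When $G$ has girth $g$ and $x\equiv1/g$, this is simply approximate FMP with the variance messages started at zero and stopped after $\lceil g/2\rceil-2$ iterations.

Put $a=1/24$, and call $v$ *light* if $x_v\le a$. Call an excursion *small* if its interior has mass at most $a$. For a set $U$ of light nodes and $j\in U$, let $\alpha_j(U)$ be the weight of the small excursions from $j$ in $U$. Define
$$s_j(U)=1-\alpha_j(U),\qquad\eta_j(U)=1-\frac1{s_j(U)P_j^U}.$$
Small excursions lie in $B(j)$, so $0<1/s_j(U)\le\tilde P_j^U$. Thus

$$0\le1-\tilde P_j^U/P_j^U\le\eta_j(U).\tag{8}$$

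Let $W$ be a set of light nodes and $y\in W$. Call a closed walk at $y$ in $B(y)\cap W$ *long* if its mass exceeds $a/2$. Let $\lambda_y$ be the weight of the long walks having no long proper prefix. Grouping walks by that prefix and applying Fact 4 to the remainders gives:

$$\text{every prefix-free family of long walks at }y\text{ has weight at most }\lambda_y\le1.\tag{9}$$

Set $\Phi(W)=a^{-1}\sum_{y\in W}x_y\lambda_y$. Suppose $W$ retains each light node independently with probability $e^{-Lx_v}$. A given long walk then survives with probability at most $e^{-La/2}$, so

$$\mathbb E\,\Phi(W)\le24\,|x|\,e^{-L/48}.\tag{10}$$

### B. Most Feedback Nodes Are Dispensable

The next result takes the place of Proposition 1.

**Proposition 3.** *For every set $W$ of light nodes and every partition $W=F\cup T$,*
$$\sum_{j\in F}\eta_j(T+j)\le2\Phi(W)+\sqrt{2|F|\,\Phi(W)}.$$

*Proof.* Restrict all matrices to $W$. Write $\Phi=\Phi(W)$, $\alpha_j=\alpha_j(T+j)$ and $s_j=s_j(T+j)$. Every walk-sum below is confined to a tree $B(v)$ and so converges absolutely.

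*Step 1: An approximate inverse.* Let $\theta$ be uniform on $[a,2a]$. For $u,v\in T$, let $S_{uv}$ be the expected weight of the walks from $u$ to $v$ in $T$ with mass at most $\theta$. Set the other entries of $S$ to zero. Reversing walks shows that $S$ is symmetric. Put
$$N=I-SJ=I+SR-S.$$

A *$\theta$-leg* is a walk that ends at the first time it is in $F$ or has mass greater than $\theta$. A leg has mass at most $3a$, and the only leg starting in $F$ is trivial. The matrix $S$ counts walks that have not yet stopped, while $I+SR$ counts their one-step extensions and the trivial walks. Hence $N_{uv}$ is the expected weight of the $\theta$-legs from $u$ to $v$.

*Step 2: The matrix $K=N_{TT}$ satisfies $\operatorname{tr}K^2\le\Phi$.* A given walk from $u\in T$ to $y\in T$ can be a leg only if it first visits $y$ at its end. It is then a leg only for $\theta$ in an interval of length at most $x_y$. So $|K_{uy}|$ is at most $x_y/a$ times the total absolute weight of such first-passage walks of mass at most $3a$.

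Fix $\theta$. Follow a $\theta$-leg from $y$ that ends in $T$ by one of these first-passage walks back to $y$. The resulting walks are distinct and long, and they form a prefix-free family. By (9), averaging over $\theta$ gives $(K^2)_{yy}\le x_y\lambda_y/a$. Now sum over $y$.

*Step 3: Splitting the error.* For $j,k\in F$ and $m\in\{2,3\}$, put $Q^{(m)}_{jk}=(RN^m)_{jk}$. By Step 1,
$$Q^{(m)}_{jk}=\sum_wc_m(w)\phi(w),$$
summed over the nontrivial walks from $j$ to $k$ with interior in $T$. Here $c_m(w)$ is the probability that $m$ successive legs with independent thresholds, begun after the first step, reach the end of $w$. It lies in $[0,1]$, equals one on small excursions, and vanishes if the mass of $w$ exceeds $(3m+1)a$. We write

$$\eta_j(T+j)=\frac{1-Q^{(3)}_{jj}-1/P_j^{T+j}}{s_j}+\frac{Q^{(3)}_{jj}-\alpha_j}{s_j}.\tag{11}$$

*Step 4: The first terms in (11) sum to at most $\sqrt{2|F|\Phi}$.* Use the inner product $\langle u,v\rangle=u'Jv$. The operator $N$ is self-adjoint, because $JN=J-JSJ$ is symmetric. It acts as $K$ on the vectors supported in $T$, and as the identity on their orthogonal complement. Let $\Pi$ be the orthogonal projection onto that complement, and put $H=N-\Pi$. Then
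$$\operatorname{tr}H^2=\operatorname{tr}K^2\le\Phi,\qquad N^3-\Pi=NHN.$$

Let $e_j$ be the coordinate vectors. By (1), $\langle e_j,\Pi e_j\rangle=1/P_j^{T+j}$ for $j\in F$. The rows of $N$ indexed by $F$ are those of the identity, so $\langle e_j,N^me_k\rangle=\delta_{jk}-Q^{(m)}_{jk}$ for $j,k\in F$. With $h_j=Ne_j/\sqrt{s_j}$, the first term of (11) is therefore $\langle h_j,Hh_j\rangle$. The Cauchy–Schwarz inequality for the trace inner product gives

$$\sum_{j\in F}\langle h_j,Hh_j\rangle\le\Big(\Phi\sum_{j,k\in F}\langle h_j,h_k\rangle^2\Big)^{1/2}.\tag{12}$$

Since $Q^{(2)}_{jj}\ge\alpha_j$, we have $0\le\langle h_j,h_j\rangle\le1$. Also,
$$\sum_{k\ne j}\langle h_j,h_k\rangle^2=\frac1{s_j}\sum_{k\ne j}Q^{(2)}_{jk}\,\frac1{1-\alpha_k}\,Q^{(2)}_{kj}.$$
The last sum counts walks that go from $j$ to $k$, make small excursions from $k$, and return to $j$. Each is counted with coefficient at most one, and its nodes are within distance $8a$ of $j$. These walks are thus excursions from $j$ in $B(j)$. They visit $F-j$, so none is counted in $\alpha_j$. By Fact 1 the sum is at most $1-\alpha_j=s_j$. Hence the double sum in (12) is at most $2|F|$.

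*Step 5: The second terms in (11) sum to at most $2\Phi$.* Let $\Omega_j$ consist of the closed walks at $j$ in $T+j$ made of any number of small excursions followed by one excursion that is not small and has mass at most $10a$. This family is prefix-free, and its weight bounds the second term of (11). Any two nodes of a member are at distance at most $11a<1/2$.

Call $y\in T$ *late* on $w\in\Omega_j$ if $w$ visits $y$ and the prefix ending at the first such visit has mass greater than $a/2$. The nodes of $T$ on $w$ have total mass greater than $a$, and those that are not late have total mass at most $a/2$. Therefore

$$\sum_{j\in F}\phi(\Omega_j)\le\frac2a\sum_{y\in T}x_y\sum_{j\in F}\phi\{w\in\Omega_j:\ y\text{ is late on }w\}.\tag{13}$$

Fix $y$, and split each such walk as $w_1w_2w_3$. Here $w_1$ ends at the first visit to $y$, and $w_2$ ends at the next visit to $j$. Given $w_1w_2$, the possible $w_3$ form a prefix-free family of closed walks at $j$ in $B(j)$. By Fact 4 they have weight at most one.

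The rotated walk $w_2w_1$ is a long walk at $y$ with the same weight as $w_1w_2$. It ends at its first return to $y$ after its first visit to $F$. So, as $j$, $w_1$ and $w_2$ vary, the rotated walks are distinct and prefix-free. By (9), the inner sum in (13) is at most $\lambda_y$, which completes the proof. ∎

### C. Error Bounds for Variance Computation

**Theorem 2.** *For every model, every fractional FVS $x$ and every $0<\epsilon\le1/2$, there is a pseudo-FVS of size at most $150\,|x|\log(2/\epsilon)$ with which local FMP satisfies*
$$(1-\epsilon)P_i\le\tilde P_i\le P_i\qquad\text{for all }i.$$
*Moreover, $\tilde P_i^T\ge(1-\epsilon)P_i^T$ at every node of the remaining graph $T$.*

*Proof.* Take $L=96\log(2/\epsilon)$ in (10). At most $24|x|$ nodes are not light, and on average at most $L|x|$ light nodes are discarded. Hence some $W$ satisfies
$$|V\setminus W|+8\Phi(W)/\epsilon^2\le(72+L)|x|\le150\,|x|\log(2/\epsilon).$$
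Put $k=\lfloor8\Phi(W)/\epsilon^2\rfloor$. If $k\ge|W|$, take all of $V$ as the pseudo-FVS, so assume $k<|W|$.

For $T\subseteq W$, let $Y(T)$ be the sum of $\phi(w)/l(w)$ over the nontrivial closed walks in $T$ whose nodes are pairwise at distance less than $1/2$. The walks in this class that start at $i$ lie in $B(i)$, and they include all concatenations of small excursions. Fact 3 gives
$$-\log s_i(T)\le Y(T)-Y(T-i)\le\log\tilde P_i^T.$$
Define $D^*(T)=-\log\det J_T-Y(T)$. Since $\det J_{T-i}/\det J_T=P_i^T$, we obtain

$$\log(P_i^T/\tilde P_i^T)\le D^*(T)-D^*(T-i)\le-\log(1-\eta_i(T)).\tag{14}$$

Choose $T\subseteq W$ to minimize $D^*(T)$ subject to $|W\setminus T|=k$. Fix $i\in T$ and put $T_0=T-i$. The set $W\setminus T_0$ has more than $8\Phi(W)/\epsilon^2$ nodes. By Proposition 3, the average of $\eta_j(T_0+j)$ over them is at most $\epsilon^2/4+\epsilon/2<\epsilon$. Choose $j$ with $\eta_j(T_0+j)<\epsilon$. Minimality and (14) give
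$$\log(P_i^T/\tilde P_i^T)\le D^*(T_0+j)-D^*(T_0)\le-\log(1-\epsilon).$$
By (2), the pseudo-FVS $V\setminus T$ has the required properties. ∎

If average accuracy is enough, then on graphs of large girth the feedback nodes can be chosen without looking at the model.

**Theorem 3.** *Consider any model on a graph of girth $g$. Put each node in the pseudo-FVS independently with probability $p$. Then local FMP with $x\equiv1/g$ satisfies*
$$\mathbb E\Big[\frac1n\sum_i\frac{|\tilde P_i-P_i|}{P_i}\Big]\le2e^{-pg/192}.$$

*Proof.* The claim is trivial unless $p<1$ and $pg\ge96$, and in that case all nodes are light. Write $1-p=(1-p_1)^2$, so that $p_1\ge p/2\ge48/g$. Generate the pseudo-FVS as $F_0\cup F_1$, where the two sets are independent samples of rate $p_1$. Let
$$W=V\setminus F_0,\qquad F=F_1\setminus F_0,\qquad T=W\setminus F,\qquad z=e^{-pg/96}.$$
Inequality (10) applies with some $L\ge p_1g$ and gives $2\,\mathbb E\Phi(W)\le p_1nz$.

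The set $T+j$ does not depend on the choices made at $j$. Taking expectations in Proposition 3 and using Cauchy–Schwarz, we get
$$p_1(1-p_1)\sum_{j\in V}\mathbb E\,\eta_j(T+j)\le p_1n(z+\sqrt z)\le2p_1n\sqrt z.$$
By (2) and (8), the expected sum of relative errors is at most $(1-p_1)^2\sum_j\mathbb E\,\eta_j(T+j)\le2n\sqrt z$. ∎

### D. Convergence of the Variance Messages

At the cost of a factor $\log g$ in the number of feedback nodes, early stopping becomes unnecessary.

**Theorem 4.** *Let $0<\epsilon\le1/2$. Every model on a graph of girth $g$ has a pseudo-FVS of size $O((n/g)\log(g/\epsilon))$ such that the LBP variance messages on the remaining graph, started at zero, converge, and $|\hat P_i-P_i|\le\epsilon P_i$ for all $i$.*

*Proof.* For $g=3$ take all nodes. Otherwise put
$$r=\lfloor g/4\rfloor-1,\qquad\delta=\min\Big\{\frac\epsilon3,\ \frac1{10(r+1)^2}\Big\}.$$
Apply Theorem 2 with accuracy $\delta$ and $x\equiv1/(2r+3)$, for which $B(i)$ is the ball of radius $r$. The pseudo-FVS has the stated size.

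Let $\mathcal N(i)$ be the neighbors of $i$ in the remaining graph $T$. The variance recursion is
$$b^{(0)}_{i\setminus j}=1,\qquad b^{(t+1)}_{i\setminus j}=1-\sum_{k\in\mathcal N(i)-j}R_{ik}^2/b^{(t)}_{k\setminus i}.$$
The estimated precision $b_i^{(t)}$ is defined in the same way with all neighbors included. Let $b^{(t)}$ stand for any of these quantities. They are nonincreasing in $t$ as long as they all stay positive. Put $\zeta_t=\max_b(1-b^{(t+1)}/b^{(t)})$.

Computation trees of depth at most $2r+1$ are induced subgraphs, since $4r+3<g$. So all the quantities are positive up to that time, and
$$(1-\delta)P_i^T\le1/b_i^{(r)}\le1/b_i^{(2r+1)}\le P_i^T.$$
Each $b_{i\setminus j}$ is at least $b_i$ and decreases by no more than $b_i$ does. Hence $b^{(2r+1)}\ge(1-\delta)b^{(r)}$ for every $b$, and $\zeta_t\le\delta$ for $r\le t\le2r$.

Suppose that $t\ge2r+1$ and that all the quantities are positive through time $t$. For $0\le m\le r$, put $s=t-r+m$ and $\kappa_m=\zeta_{t-r-1}+\dots+\zeta_{s-1}$. We claim that

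$$b^{(s)}-b^{(s+1)}\le\kappa_m\big(b^{(m)}-b^{(s+1)}\big).\tag{15}$$

For $m=0$, multiply $1/b^{(s)}-1/b^{(s-1)}\le\zeta_{s-1}/b^{(s)}$ by the squared edge weights and sum over incoming edges. If (15) holds for some $m<r$, then
$$\big(b^{(s)}-b^{(s+1)}\big)\frac{b^{(m)}}{b^{(s)}}\le b^{(s)}-b^{(s+1)}+\zeta_s\big(b^{(m)}-b^{(s)}\big)\le\kappa_{m+1}\big(b^{(m)}-b^{(s+1)}\big).$$
Equivalently, $1/b^{(s+1)}-1/b^{(s)}\le\kappa_{m+1}(1/b^{(s+1)}-1/b^{(m)})$. Summing over incoming edges as before gives (15) for $m+1$.

If $\kappa_r\le1/10$ and $b^{(t)}\ge(1-2\delta)b^{(r)}$ for every $b$, then the case $m=r$ yields

$$\zeta_t\le\frac{\kappa_r}{1-\kappa_r}\cdot\frac{2\delta}{1-2\delta}\le3\delta\,(\zeta_{t-r-1}+\dots+\zeta_{t-1}).\tag{16}$$

Divide the times from $r$ onward into blocks of length $r+1$, numbered from zero, and put $\gamma=3\delta(r+1)$. Induction on $t$ using (16) shows that $\zeta_t\le\delta\gamma^l$ in block $l$. The hypotheses of (16) persist, because $\kappa_r\le(r+1)\delta\le1/10$ and the bounds for blocks $l\ge1$ sum to $(r+1)\delta\gamma/(1-\gamma)<\delta$. The latter keeps $b^{(t)}\ge(1-\delta)^2b^{(r)}$.

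Thus the messages converge, and $(1-\delta)P_i^T\le\hat P_i^T\le P_i^T/(1-2\delta)$. Now apply (2). ∎

## V. Examples and Consequences

### A. Graphs of Large Girth

The order of the bound in Theorem 2 cannot be improved. Take cubic graphs of girth $\Omega(\log n)$ [19], so that $\tau^*=O(n/\log n)$. Let $R=A/4$, where $A$ is the adjacency matrix. Then $P_i\le4$. Deleting at most $n/10$ nodes leaves at least $1.2n$ edges, and hence a cycle of length at most $C\log n$ for an absolute constant $C$ [20]. At a node of this cycle, both versions of FMP miss a walk of weight at least $4^{-C\log n}$. For $\epsilon=4^{-C\log n}/5$, they therefore need more than $n/10=\Omega(\tau^*\log(1/\epsilon))$ feedback nodes.

Accuracy can also be much cheaper than walk-summability. There are $6$-regular graphs of girth $\Omega(\log n)$ with least eigenvalue at least $-2\sqrt5$ [21]. On these graphs $J=I+A/5$ is positive definite. Deleting at most $n/7$ nodes leaves average degree at least five, so the remaining model is not WS. Yet by Theorem 4, $O(n\log\log n/\log n)$ feedback nodes give convergent variance messages and any fixed accuracy.

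### B. Random Graphs

The random-graph result in [1] assumes that $\rho(\bar R)$ is bounded away from one. Without that assumption the answer is as follows.

**Proposition 4.** *Fix $c>1$ and $0<\epsilon\le1/2$. Asymptotically almost surely, the Erdős–Rényi graph $G(n,c/n)$ has $\tau=\Theta(n)$, while the number of feedback nodes that local FMP needs for relative error $\epsilon$ at all nodes of the worst model is $\Theta(n/\log n)$.*

*Proof.* Let $g=\lfloor\log n/(2\log c)\rfloor$. The expected number of cycles shorter than $g$ is $O(\sqrt n)$. Give mass one to a node on each of them, and mass $1/g$ to all other nodes. With high probability this shows $\tau^*=O(n/\log n)$, and Theorem 2 gives the upper bound.

With high probability the cycle space has dimension $\Omega(n)$ and the squared degrees sum to $O(n)$ [22]. Deleting $F$ lowers that dimension by at most the degree sum of $F$, which is $O(\sqrt{n|F|})$. So $\tau=\Omega(n)$, and (3) gives $\nu=\Omega(n/\log n)$. The lower bound follows from Proposition 2, since $\tilde P_i\le\hat P_i$ in a WS model. ∎

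### C. Singular Information Matrices

Deaett [16] conjectured that a positive semidefinite Hermitian matrix whose graph is connected and has girth $g\ge4$ has nullity at most $2n/g$; see also [17, Conjecture 1.7]. The case $g=4$ is Rosenfeld's theorem [15]. Deaett and Hall [17] verified the conjecture for the Heawood graph, which has girth six. The first two steps in the proof of Proposition 3 settle every even case.

**Proposition 5.** *Let $G$ be connected, with finite girth at least $2m$, where $m\ge2$. Every positive semidefinite Hermitian matrix $J$ with graph $G$ has nullity at most $n/m$.*

*Proof.* There are no isolated nodes, so we may normalize the diagonal to one. We first show that $J_U$ is positive definite whenever $|U|<m$. A minimal singular $U$ would be connected and would have a null vector $v$ of full support. Semidefiniteness then forces $Jv=0$. But some node outside $U$ has a neighbor in $U$, and by the girth assumption it has only one. So $Jv\ne0$ at that node, a contradiction.

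Construct $S$ and $K=I-SJ$ as in Step 1, with $F=\emptyset$, unit node masses, and $\theta$ uniform on $\{0,\dots,m-1\}$. For $\theta=0$ the legs are the trivial walks. The sums converge because $S$ involves only trees with fewer than $m$ nodes. Since $S$ is Hermitian and $J$ is semidefinite, $K$ has real eigenvalues. It fixes $\ker J$, so $\dim\ker J\le\operatorname{tr}K^2$.

Each walk is a leg for at most one value of $\theta$. The walks contributing to $(K^2)_{yy}$ lie in the ball of radius $m-1$ about $y$, which is an induced tree. On this tree a diagonal unitary change of basis makes $R$ nonnegative, and Fact 4 holds by replacing $R$ with $tR$ and letting $t\uparrow1$. The argument of Step 2 now gives $(K^2)_{yy}\le1/m$. ∎

**Remarks:** The cycle of length $2m$ attains the bound, since its maximum semidefinite nullity is two [17, Theorem 1.5]. The conjecture fails for girth five. The Hoffman–Singleton graph has $50$ nodes and least eigenvalue $-3$ with multiplicity $21$, so $A+3I$ has nullity $21>20$.

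## VI. Conclusions and Future Directions

Exact FMP needs a set of nodes that meets every cycle. For walk-summable models, approximate FMP reaches any fixed relative accuracy with a number of nodes proportional to the number of disjoint cycles, and this is optimal on every graph. For all positive definite models, a number proportional to the fractional FVS number suffices for local FMP. In the worst case, then, a pseudo-FVS saves at most a logarithmic factor, and on sparse random graphs it saves exactly that. Grids have $\nu=\Theta(n)$, so the success of $\log n$ feedback nodes in the experiments of [1] depends on the parameters used there.

Several questions remain open. We do not know whether $\nu$ can replace $\tau^*$ for models that are not walk-summable, or whether the error in Theorem 1 can be made exponentially small in $q$. The factor $\log g$ in Theorem 4 may be unnecessary. Finally, Theorem 3 gives a linear-time selection rule only for average accuracy, and it would be useful to have an equally fast rule with a guarantee at every node.
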